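\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\D}{\mathfrak{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathrm{Pn}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Poisson approximation for functions of independent random variables by first-order differences}
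\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the Wasserstein and total variation distances between a square-integrable $\N$-valued function of countably many independent random variables and the Poisson law with the same mean. Apart from the gap between mean and variance, the bounds contain only Lyapunov-type sums of first-order differences. They involve neither the variance of a Stein kernel nor second-order differences, and the total variation bound has the optimal Barbour-Hall order for sums of independent indicators. For real-valued functions whose variances converge to a positive limit, we show that a centered Poisson limit follows once the martingale differences approach $\{0,1\}$ in summed mean square. This holds for monotone functions with differences bounded by one, and for arbitrary functions of finitely many variables with bounded Efron-Stein sums when the variables are revealed in random order. We give applications to self-bounding functions and to packing and covering numbers.
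\end{abstract}
\noindent\emph{Keywords:} Chen-Stein method, Difference operators, Doob martingale, Wasserstein distance, Total variation distance.\\
{\em 2020 Mathematics Subject Classification:} 60F05, 60G42, 60C05.

\section{Introduction}
The Chen-Stein method gives sharp Poisson approximations for sums of indicators when a dependency structure or a size-bias coupling is available \cite{AGG,BHJ}. To treat statistics that are not sums, Peccati \cite{Peccati} combined it with the Malliavin calculus on the Poisson space. Privault \& Torrisi \cite{PT} and Krokowski \cite{Krokowski} did the same for Rademacher functionals, and Herry \cite{Herry} obtained stable limit theorems. These results require two things: the differences of the functional must be close to $0$ or $1$, and a random variance (a Stein kernel) must converge. The second requirement is usually verified through chaos expansions or second-order differences. For functionals dominated by a single Poisson or Rademacher chaos, Zheng \cite{Zheng} has recently controlled both requirements by four moments, together with an influence term in the Rademacher case.

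Let $X=(X_1,X_2,\dots)$ be a sequence of arbitrary independent random variables and let $F=F(X)$ be square-integrable, with variance $\sigma^2$. The normal approximation of such functionals is well developed, see \cite{Chatterjee,DH,Dung,Dobler}. Their Poisson approximation was taken up by Dung \cite{Dung}. Let $E_j$ denote integration over $X_j$, let $T_j$ replace $X_j$ by an independent copy, and put
$$\D_jF=F-E_jF,\qquad \cF_j=\sigma(X_1,\dots,X_j),\qquad d_j=E[\D_jF|\cF_j].$$
If $F$ takes values in $\N=\{0,1,\dots\}$ and has mean $\theta>0$, Theorem 4.1 of \cite{Dung} bounds its distance to the Poisson law $\Pn(\theta)$ as follows:
\begin{equation}\label{old}
d_{TV}(F,\Pn(\theta))\le\frac{1-e^{-\theta}}{\theta}\Big(E|\theta-Z|+\sum_jE\big[(F-T_jF)(F-T_jF+1)|d_j|\big]\Big),
\end{equation}
where $Z=\sum_jd_j\D_jF$. This bound does not yet contain the law of small numbers. For a sum of $n$ independent Bernoulli$(\theta/n)$ variables, its last term tends to $2(1-e^{-\theta})$. It also leaves the concentration of $Z$ to be proved.

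The purpose of this paper is to show that the same operators give a bound which is sharp for the law of small numbers, and in which the concentration term is absent. Define
$$\cP(F)=\sum_jE\Big[e_j\,\min\big(e_j,\,E[|\D_jF-1|\,|\cF_j]\big)\Big],\qquad e_j=E[|\D_jF|\,|\cF_j].$$
For $F$ as in (\ref{old}), Theorems \ref{thmW} and \ref{thmTV} state that, with an absolute constant $C$,
\begin{align}
d_W(F,\Pn(\theta))&\le C(1\wedge\theta^{-1/2})\big(|\sigma^2-\theta|+\cP(F)\big),\label{introW}\\
d_{TV}(F,\Pn(\theta))&\le C(1\wedge\theta^{-1})\big(|\sigma^2-\theta|+\cP(F)+\cQ(F)\big).\label{introTV}
\end{align}
Here $\cQ(F)$ is another sum of first-order terms, which is at most $C\cP(F)$ when $|F-T_jF|\le1$ for all $j$. For independent indicators with means $p_j$, the bound (\ref{introTV}) is $C(1\wedge\theta^{-1})\sum_jp_j^2$, which is the exact order found by Barbour \& Hall \cite{BH}.

Thus Poisson approximation behaves differently from normal approximation. Small first-order differences do not imply a central limit theorem, as the absolute value of a normalized sum shows. In the Poisson case, a first-order quantity already forces the predictable variation $V=\sum_jE[d_j^2|\cF_{j-1}]$ to concentrate. In the classical martingale limit theorems \cite{BE,Freedman}, such concentration is a hypothesis. Theorem \ref{thmjump} removes that hypothesis in two cases: for monotone functions with differences bounded by one, and for functions of finitely many variables with bounded Efron-Stein sums, revealed in a uniformly random order. In both cases, if $\sigma^2\to\theta>0$ and $\sum_jE[\mathrm{dist}(d_j,\{0,1\})^2]\to0$, then $F-E[F]$ converges in law to $\Pn(\theta)-\theta$.

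Our main idea is to recover $V$ from the logarithm of the conditional characteristic function of $F-E[F|\cF_j]$. Unlike the conditional variance, this function is Lipschitz with respect to $L^1$ perturbations. The argument is not tied to unit jumps. Theorem \ref{thmdec} shows that, for bounded variances and under a conditional $L^1$ condition on $\D_jF-d_j$, the variable $F-E[F]$ has the same limit laws as a sum of independent copies of the $d_j$.

Section 2 introduces the ratios and an approximate Chen-Stein identity. Section 3 proves the concentration of $V$ and the comparison with independent sums. Section 4 contains the Poisson approximation theorems and their applications.

\section{Poisson ratios based on difference operators}
The $X_j$ take values in arbitrary measurable spaces, $X'$ is an independent copy of $X$, and $T_j$ substitutes $X_j'$ for $X_j$. In Sections 2 and 3, $F=F(X)\in L^2(P)$ is real-valued. The letters $c,C$ and the constants implicit in $O(\cdot)$ are positive and absolute. We write $\|f'\|$ for the Lipschitz constant of $f$, and
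$$\Delta f(x)=f(x+1)-f(x),\qquad \delta(x)=|x|\wedge|x-1|.$$

The operator $E_j$ commutes with each $E[\,\cdot\,|\cF_k]$, and it acts on $\cF_j$-measurable variables as $E[\,\cdot\,|\cF_{j-1}]$. As in \cite{DH,Dung}, we have $d_j=E[F|\cF_j]-E[F|\cF_{j-1}]$ and $F-E[F]=\sum_jd_j$ in $L^2(P)$. By Fubini's theorem, for bounded $\cF_j$-measurable $J$ and integrable $G=G(X)$,
\begin{equation}\label{swap}
E[J\,T_jG]=E\big[E_j[J]\,G\big].
\end{equation}

\begin{defn}For $j\ge1$, put
$$e_j=E[|\D_jF|\,|\cF_j],\quad \eta_j=e_j\wedge E[|\D_jF-1|\,|\cF_j],\quad \rho_j=E[|\D_jF-d_j|\,|\cF_j].$$
The Poisson ratios of $F$ are
$$\cP(F)=\sum_jE[e_j\eta_j],\qquad \cQ(F)=\sum_jE\big[\ind_{\{d_j>1/2\}}(F-T_jF-1)^2\big],$$
and its dependence ratio is $\cR(F)=\sum_jE[(|d_j|+\rho_j)\rho_j]$.
\end{defn}
In every proof we may assume that the ratios in the corresponding statement are finite. We use the $\cF_{j-1}$-measurable variables
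$$v_j=E_j[d_j^2],\qquad \eps_j=E_j[e_j\eta_j],\qquad a_j=E_j[(|d_j|+\rho_j)\rho_j].$$
The sum $V=\sum_jv_j$ has mean $\sigma^2$.

\begin{prop}\label{basic}For every $j\ge1$,

(i) $|d_j|\le e_j\le|d_j|+\rho_j$, $\delta(d_j)\le\eta_j$ and $\rho_j\le2\eta_j$, so that $\cR(F)\le6\cP(F)$;

(ii) $E_j[\eta_j^2]\le\eps_j$, $E_j[e_j]\le4\sqrt{\eps_j}$ and $v_j\le2\sqrt{\eps_j}+\eps_j$.

\noindent Moreover,

(iii) if $|F-T_jF|\le b$ for all $j$, then $\cQ(F)\le38(1+b)\cP(F)$.
\end{prop}
\begin{proof}Part $(i)$ follows from Jensen's inequality and the triangle inequality.

\noindent$(ii)$ The first bound holds because $\eta_j\le e_j$. Since $E_j[d_j]=0$ and $(d_j)_-\le\delta(d_j)$, we have $E_j|d_j|=2E_j[(d_j)_-]\le2\sqrt{\eps_j}$. The other two bounds now follow from $e_j\le|d_j|+2\eta_j$ and $d_j^2\le|d_j|+|d_j|\delta(d_j)$.

\noindent$(iii)$ We have $(F-T_jF-1)^2\le(1+b)(|\D_jF-1|+T_j|\D_jF|)$. On $\{d_j>1/2\}$ we have $e_j+1\le3e_j$, and hence $E[|\D_jF-1|\,|\cF_j]\le3\eta_j\le6e_j\eta_j$. By (\ref{swap}) and $(ii)$,
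$$E\big[\ind_{\{d_j>1/2\}}T_j|\D_jF|\big]\le2E\big[(E_j[e_j])^2\big]\le32E[\eps_j].$$
Summing over $j$ proves $(iii)$.
\end{proof}

The next lemma serves as our chain rule.
\begin{lem}\label{chain}Let $f:\R\to\mathbb{C}$ be Lipschitz, and let $\xi\in L^2(P)$ be $\cF_j$-measurable with $E_j[\xi]=0$. Then
$$\big|E\big[\xi f(F)-E_j[\xi d_j]\,\Delta f(F)\,\big|\,\cF_{j-1}\big]\big|\le C\|f'\|\sqrt{\eps_jE_j[\xi^2]}.$$
For $\xi=d_j$, the left side is at most $C\|f'\|\eps_j$. Consequently,
\begin{equation}\label{stein}
E[(F-E[F])f(F)]=E[V\Delta f(F)]+O(\|f'\|\cP(F)).
\end{equation}
\end{lem}
\begin{proof}Assume that $\|f'\|=1$ and put $G=E_jF$, so that $F=G+\D_jF$. For real $x$, comparison with the values at $x=0$ and $x=1$ gives $|f(G+x)-f(G)-x\Delta f(G)|\le2\delta(x)$. Hence
$$E\big[|f(F)-f(G)-d_j\Delta f(G)|\,\big|\,\cF_j\big]\le\rho_j+2\delta(d_j)\le4\eta_j.$$
Given $\cF_{j-1}$, the variable $G$ is independent of $(\xi,d_j)$. Also, $|\Delta f(G)-\Delta f(F)|\le2(1\wedge|\D_jF|)$. The quantity to be estimated is therefore at most
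$$4E_j[|\xi|\eta_j]+8\,|E_j[\xi d_j]|\,(1\wedge\sqrt{\eps_j}).$$
Proposition \ref{basic} gives $v_j(1\wedge\sqrt{\eps_j})\le3\eps_j$. This settles the case $\xi=d_j$, and together with the Cauchy-Schwarz inequality it settles the general case. Summing the case $\xi=d_j$ over $j$ yields (\ref{stein}).
\end{proof}

\section{Asymptotic independence of martingale differences}
\subsection{Concentration of the predictable variation}
Put $R_j=F-E[F|\cF_j]$ and $S_j=E_jF-E[F|\cF_{j-1}]$. The variable $S_j$ does not depend on $X_j$, and
\begin{equation}\label{RS}
R_{j-1}=R_j+d_j,\qquad E[|R_j-S_j|\,|\cF_j]=\rho_j.
\end{equation}
Let $K_j=E[|S_j|\,|\cF_{j-1}]$. We first show that the martingale moves very little at the times when its remaining fluctuation is unusually large. The proof constructs a special function, in the manner of Burkholder \cite{Burkholder}.

\begin{lem}\label{bellman}Let $L>0$ satisfy $L\ge3\sigma$, and put $\Omega_j=\{K_j>L\}\cup\{E_j|d_j|>4L\}$. Then
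$$\sum_jE\big[\ind_{\Omega_j}(d_j^2\wedge L|d_j|)\big]\le C\cR(F).$$
\end{lem}
\begin{proof}
\noindent{\it Step 1. A functional on laws.} For $\ell\ge0$, let $\chi_\ell(x)=\ell\sqrt{\ell^2+x^2}-\ell^2$. With $s=\sqrt{\ell^2+x^2}$ we have
$$\partial_x\chi_\ell=\frac{\ell x}{s},\quad \partial_x^2\chi_\ell=\frac{\ell^3}{s^3},\quad \partial_x\partial_\ell\chi_\ell=\frac{x^3}{s^3},\quad \partial_\ell^2\chi_\ell=\frac{3\ell}{s}-\frac{\ell^3}{s^3}-2\le0.$$
For an integrable variable $Y$, put $G_Y(\ell)=E[\chi_\ell(Y)]-\ell^2$. Let $B(Y)$ be the maximum of this strictly concave function on $[0,\infty)$, and let $\ell(Y)$ be the maximizer. With $K=E|Y|$ we have $\ell K-2\ell^2\le G_Y(\ell)\le\ell K-\ell^2$, so that
\begin{equation}\label{size}
K^2/8\le B(Y)\le K^2/4,\qquad K/8\le\ell(Y)\le K.
\end{equation}
Since $G_Y'(0)=K\ge0$, we have $G_Y'(\ell(Y))=0$. We claim that, with $r=E|Y-\tilde Y|$,
\begin{equation}\label{pert}
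\Big|\sqrt{B(Y)}-\sqrt{B(\tilde Y)}\Big|\le\sqrt8\,r,\qquad B(Y)\le G_Y(\ell(\tilde Y))+r^2/4.
\end{equation}
The first inequality follows from $B(Y)-B(\tilde Y)\le\ell(Y)r\le\sqrt{8B(Y)}\,r$ and symmetry. The second holds because $|G_Y'(\ell(\tilde Y))|\le r$ and $G_Y(\ell)+\ell^2$ is concave.

\noindent{\it Step 2. The drift.} Let $B_j$ be the value of $B$ for the conditional law of $R_j$ given $\cF_j$. Let $\tilde B_j$ and $\ell_j$ be the value and the maximizer for the conditional law of $S_j$ given $\cF_{j-1}$, which is also its conditional law given $\cF_j$. Write $\chi=\chi_{\ell_j}$. The function $x\mapsto\chi(x+d_j)-\chi(x)$ is $|d_j|$-Lipschitz. Using $\ell_j$ as a trial value in $B_{j-1}$, we obtain from (\ref{RS}) and (\ref{pert}) that
\begin{align*}
B_{j-1}-E_j[B_j]&\ge E[\chi(R_j+d_j)-\chi(R_j)|\cF_{j-1}]-E_j[\rho_j^2]/4\\
&\ge E[\chi(S_j+d_j)-\chi(S_j)-d_j\chi'(S_j)|\cF_{j-1}]-a_j.
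\end{align*}
The last integrand is nonnegative, and it is at least $c(d_j^2\wedge\ell_j|d_j|)$ on $\{|S_j|\le16\ell_j\}$. Given $\cF_{j-1}$, this event is independent of $d_j$, and its probability is at least $1/2$ by (\ref{size}). Thus
\begin{equation}\label{drift}
B_{j-1}-E_j[B_j]\ge cE_j[d_j^2\wedge\ell_j|d_j|]-a_j.
\end{equation}

\noindent{\it Step 3. Restriction to large values.} The function $\Psi(x)=(\sqrt x-L/6)_+^2$ is convex, with $\Psi'(x)=(1-L/(6\sqrt x))_+\in[0,1]$. Expanding in the variable $\sqrt x$ gives
$$\Psi(y)\le\Psi(x)+\Psi'(x)(y-x)+(\sqrt y-\sqrt x)^2.$$
Put $\Gamma_j=\Psi(B_{j-1})-E_j[\Psi(B_j)]$. We expand both terms at $\tilde B_j$, using convexity for the first and the last display for the second. By (\ref{pert}) and (\ref{drift}),
$$\Gamma_j\ge c\Psi'(\tilde B_j)E_j[d_j^2\wedge\ell_j|d_j|]-9a_j.$$
On $\{K_j>L\}$, (\ref{size}) gives $\Psi'(\tilde B_j)\ge1/2$ and $\ell_j\ge L/8$.

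Suppose instead that $K_j\le L$ and $m:=E_j|d_j|>4L$. Since $E[|R_{j-1}|\,|\cF_{j-1}]\ge m$, we have $\Psi(B_{j-1})\ge(m/\sqrt8-m/24)^2\ge m^2/11$. On the other hand, $\Psi(B_j)\le(L+\rho_j)^2/4\le m^2/32+\rho_j^2/2$. Hence $\Gamma_j\ge cLm-a_j$. In all cases,
$$\Gamma_j\ge c\ind_{\Omega_j}E_j[d_j^2\wedge L|d_j|]-9a_j.$$
Finally, $\sqrt{B_0}\le\sigma/2\le L/6$, so $\sum_{j\le n}E[\Gamma_j]=-E[\Psi(B_n)]\le0$ for every $n$. The lemma follows.
\end{proof}

\begin{prop}\label{logprop}Suppose that $\cR(F)<\infty$. Let $\lambda\ne0$ satisfy $|\lambda|\sigma\le1/6$, and put $\gamma_j=E_j[e^{\ii\lambda d_j}-1]$. There are $\cF_j$-measurable variables $m_j$ with $|m_j|\le C|\lambda|\rho_j$ such that
$$E\Big|\sum_j\gamma_j-\log E[e^{\ii\lambda(F-E[F])}]-\sum_j\D_jm_j\Big|\le C\Big(\lambda^2\cR(F)+\sum_jE|\gamma_j|^2\Big),$$
where $\log$ denotes the principal branch.
\end{prop}
\begin{proof}Put $u_j=E[e^{\ii\lambda R_j}|\cF_j]$ and $\tilde u_j=E[e^{\ii\lambda S_j}|\cF_{j-1}]$. By (\ref{RS}), $|u_j-\tilde u_j|\le|\lambda|\rho_j$ and $u_{j-1}=E_j[e^{\ii\lambda d_j}u_j]$. Therefore
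$$u_{j-1}-E_j[u_j]=\gamma_j\tilde u_j+O(\lambda^2a_j),\qquad |u_{j-1}-\tilde u_j|\le|\gamma_j|+|\lambda|E_j[\rho_j].$$
Fix a smooth compactly supported function $\Phi$ on $\mathbb{C}=\R^2$ which equals $\log z$ for $|z-1|\le2/3$, and let $D\Phi$ be its real differential. Taylor's formula at $\tilde u_j$ gives
\begin{equation}\label{ito}
\Phi(u_{j-1})-E_j[\Phi(u_j)]=D\Phi(\tilde u_j)[\gamma_j\tilde u_j]+O(\lambda^2a_j+|\gamma_j|^2).
\end{equation}
Take $L=1/(2|\lambda|)\ge3\sigma$. On $\{K_j\le L\}$ we have $|\tilde u_j-1|\le1/2$, so the first term on the right equals $\gamma_j$. Elsewhere it differs from $\gamma_j$ by $O(|\gamma_j|)$. Since $E_j[d_j]=0$, we have $|\gamma_j|\le4\lambda^2E_j[d_j^2\wedge L|d_j|]$. By Lemma \ref{bellman}, these differences have total expectation $O(\lambda^2\cR(F))$.

With $m_j=\Phi(u_j)-\Phi(\tilde u_j)$, the left side of (\ref{ito}) equals $\Phi(u_{j-1})-\Phi(u_j)+\D_jm_j$. It remains to sum over $j$. We have $|u_0-1|\le1/6$, and $\Phi(u_n)\to0$ in $L^1(P)$ because $R_n\to0$. The series $\sum_j\gamma_j$ converges in $L^1(P)$, and the orthogonal series $\sum_j\D_jm_j$ converges in $L^2(P)$.
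\end{proof}

\begin{cor}\label{conc}If $\cP(F)<\infty$, there is a centered real random variable $N$ such that
$$E|V-\sigma^2-N|\le C\cP(F),\qquad E[N^2]\le C(1+\sigma)^2\cP(F),$$
and $|E[Ng(F)]|\le C(1+\sigma)\|g'\|\cP(F)$ for every Lipschitz function $g$.
\end{cor}
\begin{proof}Take $\lambda=1/(6+6\sigma)$ and $\psi=e^{\ii\lambda}-1-\ii\lambda$, so that $|\psi|\ge\lambda^2/3$. The identity $e^{\ii\lambda x}-1-\ii\lambda x=-\lambda^2x^2\int_0^1(1-t)e^{\ii\lambda tx}dt$ gives
$$|e^{\ii\lambda x}-1-\ii\lambda x-\psi x^2|\le\lambda^2x^2(1\wedge|x-1|)\le2\lambda^2|x|\delta(x).$$
Hence $|\gamma_j-\psi v_j|\le2\lambda^2\eps_j$. Also, $|\gamma_j|^2\le\lambda^2(E_j[e_j])^2\le16\lambda^2\eps_j$. Put $n_j=\mathrm{Re}(m_j/\psi)$ and $N=\sum_j\D_jn_j$. By Proposition \ref{logprop}, $V-N$ lies within $C\cP(F)$ of a constant in $L^1(P)$. Its mean is $\sigma^2$, which proves the first bound.

The second bound follows from $|n_j|\le C(1+\sigma)\eta_j$. Finally, $g(E_jF)$ does not depend on $X_j$, so
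$$|E[g(F)\D_jn_j]|=|E[(g(F)-g(E_jF))\D_jn_j]|\le\|g'\|E\big[e_j(|n_j|+E_j|n_j|)\big].$$
By Proposition \ref{basic}, $(ii)$, this is at most $C(1+\sigma)\|g'\|E[\eps_j]$.
\end{proof}

\subsection{Comparison with sums of independent random variables}
In limit theorems, the underlying independent variables may change with $n$. We omit the index $n$ from $d_j$, $\rho_j$ and $\sigma$.

\begin{thm}\label{thmdec}Let $F_n$ be real-valued functions of independent random variables such that $\sup_n\Var(F_n)<\infty$ and $\sum_jE[\rho_j^2]\to0$. Then, for every $\lambda\in\R$,
$$E[e^{\ii\lambda(F_n-E[F_n])}]-\prod_jE[e^{\ii\lambda d_j}]\to0.$$
In particular, $F_n-E[F_n]$ converges in law if and only if the sum of independent copies of the $d_j$ does, and the limits agree.
\end{thm}
\begin{proof}By the Cauchy-Schwarz inequality, $\cR(F_n)\to0$. Fix $\lambda\ne0$ and $0<\kappa\le1/(6|\lambda|)$. Split the indices greedily into at most $2\sigma^2/\kappa^2+1$ intervals, each of which is a singleton or satisfies $\sum E[d_j^2]\le\kappa^2$. For such an interval $(s,t]$, where $t$ may be infinite, put $G=\sum_{s<j\le t}d_j$. The martingale differences of $G$ are $d_j\ind_{\{s<j\le t\}}$. Moreover, $\D_jG=E[\D_jF_n|\cF_t]$ for $s<j\le t$, and
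$$\D_jG=E[\D_jF_n-d_j|\cF_t]-E[\D_jF_n-d_j|\cF_s],\qquad j\le s.$$
It follows that $\rho_j(G)\le2\rho_j$ for all $j$, and so $\cR(G)\le4\cR(F_n)$. Furthermore,
$$\Var\big(E[e^{\ii\lambda G}|\cF_s]\big)=\sum_{j\le s}E\big|\D_jE[e^{\ii\lambda G}-e^{\ii\lambda E_jG}|\cF_j]\big|^2\le4\lambda^2\sum_jE[\rho_j^2].$$
Thus the characteristic function of $F_n-E[F_n]$ at $\lambda$ differs by $o(1)$ from the product of those of the blocks $G$.

Consider a block that is not a singleton, and apply Lemma \ref{bellman} to $G$ with $L=3\kappa$. Outside $\Omega_j$ we have $|\gamma_j|\le12|\lambda|\kappa$. Everywhere, $|\gamma_j|\le2$ and $|\gamma_j|\le E_j[(\lambda^2d_j^2/2)\wedge2|\lambda d_j|]$. Therefore
$$\sum_{s<j\le t}E|\gamma_j|^2\le6|\lambda|^3\kappa\Var(G)+o(1).$$
Since $|1+E[\gamma_j]|\le1$, the product $\prod_{s<j\le t}(1+E[\gamma_j])$ differs from $\exp(\sum_{s<j\le t}E[\gamma_j])$ by at most the left side. Together with Proposition \ref{logprop}, this gives
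$$\Big|E[e^{\ii\lambda G}]-\prod_{s<j\le t}E[e^{\ii\lambda d_j}]\Big|\le C|\lambda|^3\kappa\Var(G)+o(1).$$
For a singleton this difference is zero. We sum over the blocks, let $n\to\infty$, and then let $\kappa\to0$.
\end{proof}

\begin{rem}Let $\mathcal{L}_2(F)=\sum_jE|\D_jF|^2$ be the Efron-Stein sum. Then $\sum_jE[\rho_j^2]\le\mathcal{L}_2(F)-\sigma^2$. If the right side is small, $F$ is close in $L^2(P)$ to its H\'ajek projection \cite{Hajek}. Theorem \ref{thmdec} does not require this. For $F=\sum_{j\le n}X_{2j-1}X_{2j}$ with Bernoulli$(n^{-1/2})$ variables, the variance tends to $1$ and that of the projection tends to $0$, yet $\sum_jE[\rho_j^2]\le4n^{-1/2}$.
\end{rem}

\section{The Chen-Stein method for Poisson approximation}
Let $\theta>0$. For $f:\N\to\R$, put
$$\cA f(k)=\theta\Delta f(k)-(k-\theta)f(k),\qquad k\in\N.$$
Let $f_g$ denote the solution of $\cA f=g-E[g(\Pn(\theta))]$ with $f(0)=f(1)$. Supremum norms are taken over $\N$. We extend functions from $\N$ to $\R$ by linear interpolation, and as constants on $(-\infty,0]$. Then $\|f'\|=\|\Delta f\|_\infty$, and if $f(0)=f(1)$ we also have $\|(\Delta f)'\|=\|\Delta^2f\|_\infty$.

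\subsection{Wasserstein distance}
The distance $d_W(F,\Pn(\theta))$ is the supremum of $|E[g(F)]-E[g(\Pn(\theta))]|$ over all $1$-Lipschitz functions $g$. For such $g$, Theorem 1.1 of \cite{BX} gives
\begin{equation}\label{factorW}
\|\Delta f_g\|_\infty\le C(1\wedge\theta^{-1/2}),\qquad\|\Delta^2f_g\|_\infty\le C(1\wedge\theta^{-1}).
\end{equation}

\begin{thm}\label{thmW}Let $F=F(X)\in L^2(P)$ be $\N$-valued, with mean $\theta>0$ and variance $\sigma^2$. Then
$$d_W(F,\Pn(\theta))\le C(1\wedge\theta^{-1/2})\big(|\sigma^2-\theta|+\cP(F)\big).$$
\end{thm}
\begin{proof}Let $g$ be $1$-Lipschitz and $f=f_g$. By (\ref{stein}),
\begin{equation}\label{first}
E[g(F)]-E[g(\Pn(\theta))]=E[(\theta-V)\Delta f(F)]+O(\|\Delta f\|_\infty\cP(F)).
\end{equation}
If $\sigma^2>2\theta$, it suffices to note that $E|\theta-V|\le\theta+\sigma^2\le3(\sigma^2-\theta)$. Otherwise, Corollary \ref{conc} bounds the expectation on the right by
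$$\|\Delta f\|_\infty\big(|\sigma^2-\theta|+C\cP(F)\big)+C(1+\sqrt\theta)\|\Delta^2f\|_\infty\cP(F),$$
and we conclude by (\ref{factorW}).
\end{proof}

\subsection{Total variation distance}
The distance $d_{TV}$ is defined in the same way, with $g$ ranging over the indicators of subsets of $\N$. For these functions, Lemma 1.1.1 of \cite{BHJ} gives
\begin{equation}\label{factorTV}
\|f_g\|_\infty\le1\wedge\theta^{-1/2},\qquad\|\Delta f_g\|_\infty\le1\wedge\theta^{-1}.
\end{equation}
By linearity, the same bounds multiplied by $2$ hold whenever $\|g\|_\infty\le1$.

Since $d_{TV}\le d_W$, Theorem \ref{thmW} already gives (\ref{introTV}), without $\cQ(F)$, for $\theta\le1$. For large $\theta$, bounding (\ref{first}) by means of $E|\theta-V|$ would lose a square root. We avoid this by solving a Stein equation a second time, an idea used by Nourdin \& Peccati \cite{NP} on Wiener chaos. We need the following form of it.

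\begin{lem}\label{split}Let $\theta\ge1$ and $\|g\|_\infty\le1$. Then $g=g_0+\cA h$ on $\N$, where $h=\Delta H$ and
$$\|g_0\|_\infty+\|H\|_\infty\le C,\qquad\|\Delta g_0\|_\infty+\|h\|_\infty\le C\theta^{-1/2},\qquad\|\Delta h\|_\infty\le C\theta^{-1}.$$
\end{lem}
\begin{proof}Put $f=f_g$, $m=\lceil\sqrt\theta\,\rceil$ and
$$H(k)=-\frac1m\sum_{l=0}^{m-1}\sum_{r=0}^{l-1}f(k+r),\qquad\text{so that}\qquad h(k)=f(k)-\frac1m\sum_{l=0}^{m-1}f(k+l).$$
Since $\cA[f(\cdot+l)](k)=\cA f(k+l)+lf(k+l)$, the function $g_0=g-\cA h$ equals
$$g_0(k)=\frac1m\sum_{l=0}^{m-1}\big(g(k+l)+lf(k+l)\big).$$
In particular, $\|\Delta g_0\|_\infty\le2/m+m\|\Delta f\|_\infty$. All the bounds now follow from (\ref{factorTV}).
\end{proof}

\begin{thm}\label{thmTV}Let $F=F(X)\in L^2(P)$ be $\N$-valued, with mean $\theta>0$ and variance $\sigma^2$. Then
$$d_{TV}(F,\Pn(\theta))\le C(1\wedge\theta^{-1})\big(|\sigma^2-\theta|+\cP(F)+\cQ(F)\big).$$
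If $|F-T_jF|\le1$ for all $j$, the term $\cQ(F)$ can be omitted.
\end{thm}
\begin{proof}The last assertion follows from Proposition \ref{basic}, $(iii)$. Put $\cE=|\sigma^2-\theta|+\cP(F)+\cQ(F)$. We may assume that $\theta\ge1$. We may also assume that $\sigma^2\le2\theta$, since otherwise $\cE/\theta>1$. The relation (\ref{first}) holds for indicators too. In view of (\ref{factorTV}), it is enough to prove that
\begin{equation}\label{goal}
|E[(V-\theta)g(F)]|\le C\cE\qquad\text{whenever }\|g\|_\infty\le1.
\end{equation}

\noindent{\it Step 1. Truncation.} Define $\omega$ on $[0,\infty)$ by $\omega(\theta)=0$ and $\omega'(v)=1\wedge(4-v/\theta)_+$, and put $Y=\omega(V)$. Then $|Y|\le3\theta\wedge|V-\theta|$, and $Y=V-\theta$ on $\{V\le3\theta\}$. For real $x,y$ we have $|x+y|\wedge((x+y)^2/\theta)\le4x^2/\theta+2|y|$. So Corollary \ref{conc} gives $E[|V-\theta|\wedge((V-\theta)^2/\theta)]\le C\cE$, and hence
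\begin{equation}\label{trunc}
E[Y^2]\le C\theta\cE,\qquad E|V-\theta-Y|\le E[V\ind_{\{V>3\theta\}}]\le C\cE.
\end{equation}
Write $g=g_0+\cA h$ as in Lemma \ref{split}. Since $E|Y-N|\le C\cE$, Corollary \ref{conc} also gives $E[Yg_0(F)]=O(\cE)$. Thus (\ref{goal}) reduces to showing that $E[Y\cA h(F)]=O(\cE)$.

\noindent{\it Step 2. Reduction to unit jumps.} Put
$$I_j=\ind_{\{d_j>1/2\}},\quad p_j=E_j[I_j],\quad J_j=I_j\ind_{\{p_1+\dots+p_{j-1}\le3\theta\}},\quad q_j=E_j[J_j],$$
and let $\bar Q=\sum_jp_j$ and $Q=\sum_jq_j$. Then $Q\le4\theta$ and $0\le\bar Q-Q\le(\bar Q-3\theta)_+$. We have $|d_j-I_j|=\delta(d_j)$ and $|d_j+I_j|\le3|d_j|$, so $|v_j-p_j|\le3\eps_j$. With (\ref{trunc}), this yields
\begin{equation}\label{Qbound}
E[\bar Q-Q]\le C\cE,\qquad E|Q-\theta-Y|\le C\cE.
\end{equation}
By orthogonality, $M=\sum_j(J_j-q_j)$ satisfies
$$E|F-\theta-M|^2\le\sum_jE|d_j-J_j|^2\le2\cP(F)+2E[\bar Q-Q]\le C\cE.$$
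The Cauchy-Schwarz inequality, (\ref{trunc}) and (\ref{swap}) now give
\begin{align*}
E[Y(F-\theta)h(F)]&=E[MYh(F)]+O(\cE)\\
&=\sum_jE\big[J_j(Yh(F)-Y^jh(F^j))\big]+O(\cE).
\end{align*}
Here and for the rest of the proof, a superscript $j$ indicates that $T_j$ has been applied. We decompose
$$Yh(F)-Y^jh(F^j)=Y\big(h(F)-h(F^j+1)\big)+Y^j\Delta h(F^j)+(Y-Y^j)h(F^j+1).$$
The first term is bounded by $C|F-F^j-1|$. Since $F-F^j$ is an integer, it contributes $O(\cQ(F))$ to the sum. By (\ref{swap}), the second term contributes $E[QY\Delta h(F)]$. By (\ref{trunc}) and (\ref{Qbound}),
$$|E[(Q-\theta)Y\Delta h(F)]|\le C\theta^{-1}\big(E[Y^2]+3\theta E|Q-\theta-Y|\big)\le C\cE.$$
We conclude that
\begin{equation}\label{remain}
E[Y\cA h(F)]=-\sum_jE\big[J_j(Y-Y^j)h(F^j+1)\big]+O(\cE).
\end{equation}

\noindent{\it Step 3. Linearization.} For $k>j$, put $\xi_{jk}=d_k-d_k^j$, and let
$$U_j=\sum_{k>j}E_k[\xi_{jk}d_k^j],\qquad W_j=\sum_{k>j}E_k[\xi_{jk}^2].$$
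For fixed $j$, the $\xi_{jk}$ are martingale differences for the filtration $\cF_k\vee\sigma(X_j')$. Their sum is
$$\zeta_j=F-F^j-E[F-F^j|\cF_j,X_j'].$$
Comparing $F-F^j$ with the constant $1$, we obtain
\begin{equation}\label{Wbound}
\sum_jE[J_jW_j]=\sum_jE[J_j\zeta_j^2]\le\cQ(F),\qquad\sum_jE[J_j|\zeta_j|]\le2\cQ(F).
\end{equation}
For $k\le j$, the variable $v_k$ does not depend on $X_j$. Hence $v(t)=V^j+2tU_j+t^2W_j$ satisfies $v(0)=V^j$ and $v(1)=V$. Since $U_j^2\le V^jW_j$, we have $v(t)\ge0$ and $v'(t)^2\le4W_jv(t)$. As $x|\omega''(x)|\le4$, the second derivative of $\omega(v(t))$ is bounded almost everywhere by $18W_j$. Taylor's formula gives $Y-Y^j=2\omega'(V^j)U_j+O(W_j)$, so that
$$Y-Y^j=2U_j+O\big(W_j+\ind_{\{V^j>3\theta\}}\sqrt{V^jW_j}\big).$$
By (\ref{swap}) and (\ref{trunc}),
$$\sum_jE[J_jV^j\ind_{\{V^j>3\theta\}}]=E[QV\ind_{\{V>3\theta\}}]\le C\theta\cE.$$
Therefore, replacing $Y-Y^j$ by $2U_j$ in (\ref{remain}) costs at most $C\theta^{-1/2}(\cQ(F)+\sqrt{\theta\cE\cQ(F)})\le C\cE$.

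\noindent{\it Step 4. The linear term.} Freeze $X_j$, and regard $F^j$ as a function of the independent variables $X_1,\dots,X_{j-1},X_j',X_{j+1},\dots$. Apply Lemma \ref{chain} to it at the index $k>j$, with $\xi=\xi_{jk}$ and $f=H(\cdot+1)$. We multiply by $J_j$, take expectations and sum over $k$. With $A=\sum_k\eps_k$, this gives
$$\big|E[J_jU_jh(F^j+1)]-E[J_j\zeta_jH(F^j+1)]\big|\le C\theta^{-1/2}E\big[J_j\sqrt{A^jW_j}\big].$$
By (\ref{swap}), $\sum_jE[J_jA^j]=E[QA]\le4\theta\cP(F)$. Since $H$ is bounded, (\ref{Wbound}) yields
$$\sum_j\big|E[J_jU_jh(F^j+1)]\big|\le C\cQ(F)+C\sqrt{\cP(F)\cQ(F)}\le C\cE.$$
So the right side of (\ref{remain}) is $O(\cE)$, and (\ref{goal}) follows.
\end{proof}

\subsection{Criteria in terms of jump sizes}
We call $F$ \emph{monotone with unit differences} if the $X_j$ are real-valued, $F$ is nondecreasing in each of them, and $|F-T_jF|\le1$ for all $j$. In this case $|d_j|\le1$, so $\sum_jE[d_j^3]\le\sigma^2$. The deficit in this inequality controls the Poisson ratio.

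\begin{cor}\label{mono}If $F\in L^2(P)$ is monotone with unit differences, then
\begin{equation}\label{monoP}
\cP(F)\le13\sum_jE[|d_j|\delta(d_j)]\le26\Big(\sigma^2-\sum_jE[d_j^3]\Big).
\end{equation}
If in addition $F$ is $\N$-valued with mean $\theta>0$, then
$$d_{TV}(F,\Pn(\theta))\le C(1\wedge\theta^{-1})\Big(|\sigma^2-\theta|+\sigma^2-\sum_jE[d_j^3]\Big).$$
\end{cor}
\begin{proof}Given $X_j$ and $X_j'$, the variable $F-T_jF$ does not change sign. Hence, with $m=E_j|d_j|$,
$$e_j\le E[|F-T_jF|\,|\cF_j]=E[|d_j-T_jd_j|\,|\cF_j]\le|d_j|+m.$$
Since $\D_jF\le1$, we have $E[|\D_jF-1|\,|\cF_j]=1-d_j$. Thus $\eta_j\le\delta(d_j)+m$ and $\eps_j\le E_j[|d_j|\delta(d_j)]+3m^2$. Moreover, $m^2\le4E_j[(d_j)_-^2]\le4E_j[|d_j|\delta(d_j)]$. This proves the first inequality in (\ref{monoP}). The second follows from $|x|\delta(x)\le2x^2(1-x)$ for $x\le1$. The last assertion is then a consequence of Theorem \ref{thmTV}.
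\end{proof}

\begin{thm}\label{thmjump}Let $F_n$ be real-valued functions of independent random variables with $\Var(F_n)\to\theta\in(0,\infty)$. Assume one of the following.

(a) Each $F_n$ is monotone with unit differences, and the $d_j$ are its martingale differences in any fixed order.

(b) Each $F_n$ depends on finitely many variables, $\sup_n\mathcal{L}_2(F_n)<\infty$, and the $d_j$ are its martingale differences in an independent, uniformly random order.

\noindent If $\sum_jE[\delta(d_j)^2]\to0$, then $F_n-E[F_n]$ converges in law to $\Pn(\theta)-\theta$.
\end{thm}
\begin{proof}Let $G\in L^2(P)$ be a function of independent random variables, with variance $\sigma_G^2$, and let $\varphi$ be the characteristic function of $G-E[G]$. By (\ref{stein}) with $f(x)=e^{\ii t(x-E[G])}$ and Corollary \ref{conc},
$$\varphi'(t)=\ii\sigma_G^2(e^{\ii t}-1)\varphi(t)+O\big(|t|(1+\sigma_G)\cP(G)\big).$$
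Integrating this equation shows that $G_n-E[G_n]$ converges in law to $\Pn(\theta)-\theta$ whenever $\Var(G_n)\to\theta$ and $\cP(G_n)\to0$. In case $(a)$, (\ref{monoP}) and the Cauchy-Schwarz inequality give $\cP(F_n)\to0$.

In case $(b)$, we generate the order by revealing $X_j$ at time $\tau_j$, where the $\tau_j$ are independent and uniform on $[0,1]$. Put
$$d_j(t)=E\big[\D_jF_n\,\big|\,\tau,\,X_j,\,(X_k:k\ne j,\ \tau_k<t)\big],\qquad\kappa(t)=\sum_jE[\delta(d_j(t))^2].$$
The martingale difference produced by $X_j$ is $d_j(\tau_j)$, and $d_j(t)$ does not depend on $\tau_j$. The hypothesis therefore says that $\alpha:=1/n+\int_0^1\kappa(t)dt\to0$. For large $n$, choose $s\in[1-\sqrt\alpha,1]$ with $\kappa(s)\le\sqrt\alpha$. Let $G=E[F_n|\tau,(X_k:\tau_k<s)]$. Then
$$E|F_n-G|^2=\int_s^1\sum_jE[d_j(t)^2]dt\le\sqrt\alpha\,\mathcal{L}_2(F_n)\to0.$$

Fix $\tau$, and regard $G$ as a function of the $X_j$ with $\tau_j<s$, ordered by $\tau$. For these $j$ we have $\D_jG=d_j(s)$, and the martingale differences are $d_j(\tau_j)$. Let $\beta_j$ and $r_j$ be the conditional expectations of $\ind_{\{d_j(s)>1/2\}}$ and $\delta(d_j(s))$, given the variables revealed up to and including $X_j$. Then $|d_j(\tau_j)-\beta_j|\le r_j$, and
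$$\eta_j(G)\le\delta(\beta_j)+r_j\le\delta(d_j(\tau_j))+2r_j.$$
Averaging over $\tau$ as well, we get $\sum_jE[\eta_j(G)^2]\le2\alpha+8\sqrt\alpha$. Since $e_j(G)\le|d_j(\tau_j)|+2\eta_j(G)$, the average of $\cP(G)$ over $\tau$ tends to zero. We can thus fix $\tau$ for each $n$ so that the resulting $G_n$ satisfies $\cP(G_n)+E|F_n-G_n|^2\to0$. The first paragraph completes the proof.
\end{proof}

\begin{rem}In case $(b)$, the random order cannot be replaced by an arbitrary one. Let $F_n=X_1\sum_{j=2}^{n+1}(X_j-1/n)$, where $X_1$ is Bernoulli$(1/2)$ and the other variables are Bernoulli$(1/n)$. Then $\mathcal{L}_2(F_n)\le1$, $\Var(F_n)\to1/2$, and $\delta(d_j)\le1/n$ in the natural order. But $F_n$ is integer-valued, so it does not converge to $\Pn(1/2)-1/2$.
\end{rem}

\begin{rem}The ratio $\cP(F)$ depends on how the variables are ordered and grouped, and it need not be small for every $F$ that is close to a Poisson law. Consider $\sum_{j\le n}X_{2j-1}X_{2j}$, where $X_{2j-1}$ is Bernoulli$(1/n)$ and $X_{2j}$ is Bernoulli$(1/2)$. In the natural order the jumps have size about $1/2$. The ratio tends to zero once each pair is treated as one variable.
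\end{rem}

\subsection{Applications to nonadditive functionals}
A function $F$ is \emph{self-bounding} if there are functions $F_j$, not depending on $X_j$, such that $0\le F-F_j\le1$ and $\sum_j(F-F_j)\le F$. Examples include the rank of a random subset of a matroid, the VC dimension of a class on a random sample, and the length of a longest increasing subsequence. The Efron-Stein inequality shows that the variance of such a function is at most its mean \cite[Section 3.3]{BLM}. For $\N$-valued functions, near equality forces the law to be nearly Poisson.

\begin{cor}Let $F\in L^2(P)$ be $\N$-valued and self-bounding, with mean $\theta>0$ and variance $\sigma^2$. Then
$$d_{TV}(F,\Pn(\theta))\le C(1\wedge\theta^{-1})(\theta-\sigma^2).$$
\end{cor}
\begin{proof}Replacing $F_j$ by $\lceil F_j\rceil$, we may assume that $F-F_j\in\{0,1\}$. Put $\beta_j=E[F-F_j|\cF_j]$ and $\alpha_j=E_j[\beta_j]$. Then $d_j=\beta_j-\alpha_j$ and $\sum_jE[\beta_j]\le\theta$, so
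$$\theta-\sigma^2\ge\sum_jE[\beta_j(1-\beta_j)+\alpha_j^2].$$
We also have $e_j\le\beta_j+\alpha_j$ and $\eta_j\le\delta(\beta_j)+\alpha_j$. Hence $E[e_j\eta_j]\le E[\beta_j(1-\beta_j)+3\alpha_j^2]$, and $\cP(F)\le3(\theta-\sigma^2)$. Since $|F-T_jF|\le1$, Theorem \ref{thmTV} gives the result.
\end{proof}

A sum of independent indicators with means $p_j$ is self-bounding, with $\theta-\sigma^2=\sum_jp_j^2$. Its distance to $\Pn(\theta)$ is at least $\frac1{32}(1\wedge\theta^{-1})\sum_jp_j^2$ by \cite{BH}. So the bound of Theorem \ref{thmTV} is attained up to an absolute constant, for every value of $\theta$.

For our second application, let $X_1,\dots,X_n$ be independent Bernoulli variables with means $0<p_j\le p\le1/2$. Let $\mathcal{H}$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$. Call a set $A$ \emph{present} if $X_j=1$ for all $j\in A$. With $\pi_A=\prod_{j\in A}p_j$, put
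$$\mu=\sum_{A\in\mathcal{H}}\pi_A,\qquad\nu=\sum_{(A,B)\in\mathcal{H}^2:\ A\ne B,\ A\cap B\ne\emptyset}\pi_{A\cup B}.$$

\begin{cor}\label{pack}Let $F$ be either the largest number of pairwise disjoint present members of $\mathcal{H}$, or the smallest size of a set meeting all present members of $\mathcal{H}$. Then
$$d_{TV}(F,\Pn(E[F]))\le C(1\wedge\mu)(p+\nu/\mu).$$
The constant does not depend on the sizes of the members of $\mathcal{H}$.
\end{cor}
\begin{proof}Both functionals are monotone with unit differences. Call a present member of $\mathcal{H}$ \emph{isolated} if it meets no other present member. Then $F$ lies between the number of isolated members and the number of present members, so $\theta=E[F]\in[\mu-\nu,\mu]$. The distance to be estimated is at most $1\wedge\theta$. We may therefore assume that $\nu\le\mu/2$.

Let $g_j\in[0,1]$ be the conditional probability, given $\cF_{j-1}$, that switching $X_j$ from $0$ to $1$ increases $F$. Then $d_j=(X_j-p_j)g_j$. Let $L_j$ be the number of $A\in\mathcal{H}$ such that $\max A=j$ and $A\setminus\{j\}$ is present, and put
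$$U_j=\sum_{A\in\mathcal{H}:\ j\in A,\ \max A>j}P(A\setminus\{j\}\text{ is present}\,|\,\cF_{j-1}).$$
The switch can increase $F$ only by making some member present, so $g_j\le U_j$ on $\{L_j=0\}$. It does increase $F$ if it creates an isolated member. Consequently,
$$\sum_jp_jE[L_j]=\mu,\qquad\sum_jp_jE[L_j(L_j-1)]\le\nu,\qquad\sum_jp_jE[L_j(1-g_j)]\le\nu.$$
A pair $(A,B)$ appearing in $U_j^2$ contributes $\pi_{A\cup B}\,\pi_{A\cap B\cap(j,n]}$ to $p_jE[U_j^2]$. Summing a geometric series over $j\in A\cap B$, with $j<\max A$ when $A=B$, gives $\sum_jp_jE[U_j^2]\le2p\mu+2\nu$. For $r=2,3$ we have
$$|g_j^r-L_j|\le U_j^2+3L_j(1-g_j)+L_j(L_j-1)$$
and $E[(X_j-p_j)^r]=p_j(1+O(p))$. Hence both $\sigma^2$ and $\sum_jE[d_j^3]$ equal $\mu+O(p\mu+\nu)$. Corollary \ref{mono} completes the proof.
\end{proof}

\begin{exam}In the random graph $G(n,p)$ with $n\ge3$ and $0<p\le1/2$, let $F$ be the largest number of edge-disjoint triangles, or the least number of edges whose removal destroys all triangles. Here $\nu\le3np^2\mu$, so
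$$d_{TV}(F,\Pn(E[F]))\le C(p+np^2).$$
This tends to zero throughout the range $p=o(n^{-1/2})$. By comparison, replacing $F$ by the number of triangles and using a union bound on overlapping pairs gives an error of order $n^4p^5$, which is small only for $p=o(n^{-4/5})$.
\end{exam}

\end{document}
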